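# Decentralized Cycle Detectors That Match Centralized Bad Data Detection in DC Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cycle-space detector screens power flow measurements by assigning local detectors to simple cycles of the grid and adding their squared residuals. The minimum cycle basis (MCB) has been recommended for this purpose because it minimizes a first-order training error. We determine how much detection power this architecture must give up, in the DC model with all $m$ branch flows metered, Gaussian noise and exact cycle constraints. The MCB can be almost blind: on some bounded-degree networks, under any weighting, it misses attacks exponentially larger than those caught by the centralized chi-square test. On other networks, every cycle basis loses a polynomial factor. Our main result is that a redundant weighted family of simple cycles removes the loss on every network. Its false-alarm probability exceeds that of the centralized test by at most $\varepsilon$. For every attack independent of the current noise, the probability that it misses an alarm of the centralized test is at most $\varepsilon$. Its total length is $m(\log m/\varepsilon)^{O(1)}$ when the number of independent cycles is proportional to $m$ and the products of reactance and noise level vary by a bounded factor. We bound the length for all other networks as well, and show that it must depend on this spread. The exponents in the upper bound are large.

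## I. Introduction

State estimation is protected by a bad data detector (BDD), which fits a state to all measurements and tests the residual [2]. A false data injection attack (FDIA) in the range of the measurement Jacobian leaves the residual unchanged [3]. A blind attacker knows that range only approximately, so the attack leaves a footprint that the defender can look for.

Li et al. [1] proposed to look for it one cycle at a time. The flows on a simple cycle obey a single linear constraint, which a local detector can learn from its own meters. An aggregator then adds the squared local residuals, and needs no network model to do so. They showed that the MCB minimizes the first-order generalization error among cycle bases. Later work refines the error analysis [4] and applies the cycle space to the attacker's problem [5].

Generalization error measures how small the residual is on clean data. The operator also needs the residual to be large under attack. This raises the question that we answer: *can a sum of local cycle residuals be as powerful as the centralized test, at a communication cost close to that of a basis?*

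With a basis, it cannot in general. On a square grid, the MCB needs an attack energy larger than the BDD needs by a factor proportional to the number of buses. On other bounded-degree networks the factor is exponential. There are also networks on which every basis loses a polynomial factor (Theorem 1).

With redundant cycles, it can. On every network we construct a weighted family of simple cycles whose statistic dominates the BDD statistic and differs from it by a matrix of small Frobenius norm (Theorem 2). The resulting detector matches the BDD up to $\varepsilon$ in probability on every noise-independent attack (Theorem 3), so it is nearly minimax among all tests. For meshed grids with bounded parameter spread, its total length is nearly linear in $m$.

Earlier constructions achieve either short length or exactness. Unweighted graphs have cycle bases of length $O(m\log n)$ [6], and bases with logarithmic congestion [7], but these bounds say nothing about power. The fundamental cycles of a low-stretch tree dominate the BDD statistic, at the price of a polylogarithmic factor in the trace [8]. A classical determinant identity writes the statistic exactly as a weighted sum over all cycles (see, e.g., [9]), but those cycles can be very long. To our knowledge, no earlier result combines simple cycles, nearly linear length and vanishing loss.

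The difficulty is to shorten the cycles while keeping them simple. We do this with a small random tree that every long cycle is likely to meet, and with a weighted decomposition of electrical flows. The proof uses expander decomposition [10], a minimax choice of trees in the spirit of [11], Wilson's algorithm [12], localization of electrical flows [13], [14], and spectral sampling [15], [16].

Section II fixes the model, and Section III exhibits the blind spots of cycle bases. Section IV presents the new detector, and Section V concludes. Proofs are in the Appendix. We report no simulations.

## II. Preliminaries

The grid is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ buses, $m$ branches and $d=m-n+1\ge1$ independent cycles. Parallel branches are allowed. Branch $e$ has reactance $p_e>0$, and its meter has independent Gaussian noise with standard deviation $\sigma_e>0$. Put
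$$r_e=(p_e\sigma_e)^2,\qquad k_e=1/r_e .$$
For a vector $\rho$ and a set $S$ of branches, we write $\rho(S)=\sum_{e\in S}\rho_e$.

Let $B\in\mathbb R^{m\times n}$ be the oriented incidence matrix. After each measurement is divided by $\sigma_e$, the DC model reads
$$y=Hx+u+g,\qquad H=\operatorname{diag}(k)^{1/2}B,\qquad g\sim\mathcal N(0,I_m),$$
where $x$ is the unknown state and $u$ is the attack. Let $Q$ be the orthogonal projector onto $\operatorname{Null}(H^T)$, which has rank $d$. At level $\alpha$, the BDD alarms when $\|Qy\|^2\ge\tau$, where $\tau$ is the $(1-\alpha)$-quantile of $\chi^2_d$. We call $\|Qu\|^2$ the *energy* of the attack. For fixed $\alpha$, the BDD detects a fixed attack with probability tending to one as $\|Qu\|^2/\sqrt d\to\infty$.

A simple cycle $c$ has a signed indicator $\zeta_c\in\{0,\pm1\}^m$ and $|c|$ branches. Define
$$v_c=\operatorname{diag}(r)^{1/2}\zeta_c,\qquad n_c=v_c/\sqrt{r(c)} .$$
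Up to sign, $n_c$ is the only unit vector of $\operatorname{Null}(H^T)$ supported on $c$.

**Definition 1 (Cycle detector).** A *cycle detector* is a family $\mathcal C$ of simple cycles with weights $\omega_c>0$. It alarms when
$$\mathcal L(y)=\sum_{c\in\mathcal C}\omega_c\,(n_c^Ty)^2=y^TMy,\qquad M=\sum_{c\in\mathcal C}\omega_c\,n_cn_c^T,$$
reaches a threshold. Its *length* is $\sum_{c\in\mathcal C}|c|$, the number of meter readings sent to local detectors per snapshot.

The aggregated detector of [1], with exact null vectors, is the case in which $\mathcal C$ is a basis. The restriction to sums of squares matters. An aggregator that receives signed residuals and inverts their covariance can reproduce the BDD from any basis, but it then solves the centralized problem.

Two parameters enter our bounds:
$$W=\sqrt{r(\mathcal E)\,k(\mathcal E)},\qquad \Gamma=W/d .$$
They satisfy
$$m\le W\le m\,\frac{\max_e p_e\sigma_e}{\min_e p_e\sigma_e}.$$
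Thus $\Gamma=O(1)$ when the spread is bounded and $d$ is proportional to $m$. Rescaling all $r_e$ by one factor changes none of $Q$, $n_c$ and $W$. In Section IV-A and its proofs we therefore normalize
$$r(\mathcal E)=k(\mathcal E)=W,\qquad\text{so that } k_e\ge 1/W. \tag{1}$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|A|$ for the entrywise absolute value. Logarithms are binary.

## III. Blind Spots of Cycle-Basis Detectors

**Definition 2 (Detection loss).** Let $\lambda_{\min}(M)$ be the least eigenvalue of $M$ on the range of $Q$. The *loss* of a cycle detector is
$$\kappa=\frac{\|M\|_F}{\sqrt d\,\lambda_{\min}(M)}\ \ge 1 .$$

The BDD has $M=Q$ and loss one. The next statement shows that a detector with loss $\kappa$ needs attack energy of order at least $\kappa\sqrt d$ in the worst case, where the BDD needs only $\sqrt d$.

**Proposition 1.** *Consider a cycle detector with finite loss $\kappa$ and any threshold. For every $s\in(0,1]$ there is a fixed attack of energy $s\kappa\sqrt d$ whose alarm probability exceeds the false-alarm probability by at most $Cs^{1/6}$. Here $C$ is an absolute constant.*

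**Theorem 1 (Blind spots).** *Let all $r_e$ be equal. The following hold for every choice of weights.*

*(a) On the $q\times q$ square grid with $d=q^2$ faces, the MCB has $\kappa\ge d/8$.*

*(b) For each $N\ge1$ there is a network with $n=27N+10$, $d=36N+9$ and maximum degree $9$ on which every MCB has $\kappa\ge 4^N/(2\sqrt d)$.*

*(c) On the complete bipartite graph $K_{2,d+1}$, every cycle basis has $\kappa\ge\sqrt d/2$.*

Both statements are proved in Appendix A. In (a), the attack violates every face constraint slightly and with the same sign, so only large cycles see it. In (b), the violation doubles at each layer of the network. Similar doubling constructions give simplicial complexes with large torsion or small spectral gaps [17], [18]. Part (c) shows that choosing a better basis is not enough.

## IV. Cycle-Frame Detection

### A. Construction of the Cycle Frame

**Theorem 2 (Cycle frame).** *There is an absolute constant $C$ with the following property. For every network and every $\xi\in(0,1]$, some cycle detector satisfies*
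$$M\succeq Q,\qquad \|M-Q\|_F\le\xi\sqrt d,\qquad \|M\|\le C\log^2 n,$$
*and has length at most*
$$C\,W\left(\frac{\Gamma\log W}{\xi}\right)^{C}.$$
*In particular, its loss is at most $1+\xi$.*

We first allow arbitrarily many cycles with small weights.

**Definition 3 (Cycle mixture).** A *cycle mixture* is a representation $A=\sum_c w_cv_cv_c^T$ over simple cycles, with $w_c\ge0$. Its *cost* is $\sum_c w_c\,r(c)\,|c|$.

Sampling will turn a mixture that dominates $Q$ into a detector whose length is the cost times a logarithmic factor. We build the mixture in two parts. The first handles well-connected subgraphs. The *gap* of a connected subgraph is the second eigenvalue of its normalized Laplacian with conductances $k_e$.

**Proposition 2 (Expanders).** *Let $\lambda,\theta\in(0,1]$. Let $\mathcal G_0$ be a connected subgraph with branch set $\mathcal E_0$, null-space projector $Q_0$ and gap at least $\lambda$. Put $\Delta=4\lceil 2\lambda^{-1}\ln(4W^2)\rceil$. There is a cycle mixture $A$ in $\mathcal G_0$ with*
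$$Q_0\preceq A\preceq(1+\theta)Q_0,\qquad \operatorname{cost}(A)\le\frac{32\Delta^2}{\lambda\theta}\big(r(\mathcal E_0)+k(\mathcal E_0)\big).$$

See Appendix C. Every network splits into such subgraphs once a set $S$ of small total conductance is removed. The second part covers the constraints lost by that removal. It relies on the following known result.

**Localization** [14]. *For every weighted network, $\||I-Q|\|=O(\log n)$.*

The earlier bound $O(\log^2n)$ of [13] would also suffice, with larger powers of the logarithm. Parallel branches can be merged without changing this norm. Let $Q'$ be the null-space projector of $\mathcal G-S$, extended by zero on $S$. Applying localization to $\mathcal G$ and to each component of $\mathcal G-S$ gives
$$\||Q-Q'|\|\le\beta\quad\text{for every }S,\qquad 1\le\beta=O(\log n). \tag{2}$$

**Proposition 3 (Remainder).** *If $0<\delta\le1$ and $k(S)\le\delta^4W$, there is a cycle mixture $A$ with*
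$$Q-Q'\preceq A\preceq2\beta^2Q,\qquad \operatorname{tr}A\le9\beta^2\delta^2W,\qquad\operatorname{cost}(A)\le9\beta^2W .$$

See Appendix D. The trace tends to zero with $\delta$, while the norm and the cost stay bounded. Appendix E combines the two parts to prove Theorem 2.

Proposition 3 alone, with $S=\mathcal E$ and $\delta=1$, gives a cheaper detector after the same sampling step. On every network it has loss $O(\log^2n)$ and length $O(W\log^3W)$, with no further dependence on $\Gamma$.

### B. Decentralized Attack Detector

The cycles and weights are chosen once, from the topology and the values $r_e$. In operation, each local detector sends the number $\omega_c(n_c^Ty)^2$, and the aggregator compares the sum with a threshold. If $d=1$, the single cycle already gives the BDD.

**Theorem 3 (Matching the BDD).** *Let $d\ge2$ and $\alpha,\varepsilon\in(0,1)$. Take the detector of Theorem 2 with $\xi=\varepsilon^2/16$ and threshold*
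$$\tau'=\tau+\operatorname{tr}(M-Q)-\sqrt{\xi d}.$$

*(i) Its false-alarm probability is at most $\alpha+\varepsilon$.*

*(ii) Let $u=u_0+\vartheta Qg$, where $u_0$ is independent of $g$ and $\vartheta\ge0$ is a constant. Then*
$$\Pr\big[\text{the BDD alarms and the cycle detector does not}\big]\le\varepsilon .$$

*(iii) It alarms on every $y$ with $\|Qy\|^2\ge\tau+\xi d$.*

In (ii), $u_0$ may have any size and may depend on the state, the network, the detector and past data. The term $\vartheta Qg$ covers the residual attack of [1] with an ideal autoencoder. Part (iii) is weaker, but also covers attacks that depend arbitrarily on the current noise.

**Corollary 1 (Near-minimax power).** *Let $d\ge2$ and $0<\varepsilon<\alpha<1$. Run the detector of Theorem 3 with $\alpha-\varepsilon$ in place of $\alpha$, so that its level is at most $\alpha$. For every $\varrho>0$, consider the worst-case power over all states and all fixed attacks of energy at least $\varrho$. The detector's worst-case power is within $2\varepsilon/\alpha$ of the best achieved by any level-$\alpha$ test that knows $H$.*

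Both statements are proved in Appendix F.

### C. Necessary Length

Finite loss requires at least $d$ cycles. On cubic graphs of logarithmic girth, it therefore requires length $\Omega(m\log n)$. The factor $W$ in Theorem 2 cannot be replaced by $m$ either.

**Proposition 4.** *For all integers $d\ge\ell\ge1$ there is a network with $m=d+\ell$ and $d\ell\le W\le2d\ell$ on which every cycle detector with loss $\kappa$ has length at least $W/(8\kappa^2)$.*

See Appendix G. For $\ell=d$, bounded loss requires length $\Omega(m^2)$.

## V. Conclusion and Future Work

In the DC model, the power lost by cycle-space detection comes from restricting the cycles to a basis. A redundant family of simple cycles recovers the power of the centralized test up to any $\varepsilon$, and has nearly linear length when $\Gamma$ is polylogarithmic.

The result assumes exact null vectors and known $r_e$ at design time. We have not analyzed training error or the running time of the design. Attacks in the range of $H$ remain invisible to both detectors. The exponents in Theorem 2 are too large to guide the design of a particular grid.

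Two questions remain open. One is whether the polynomial dependence on $\Gamma$ can be removed, leaving $W$ times a polylogarithm. The other is whether $M\preceq(1+\xi)Q$ can also be required at nearly linear length. Proposition 2 gives this for expanders.

## Appendix

### A. Blind Spots

*Proof of Proposition 1.* Let $u$ be an eigenvector for $\lambda_{\min}(M)$ in the range of $Q$, scaled to energy $s\kappa\sqrt d$. Then $u^TMu=s\|M\|_F$ and $\|Mu\|\le\sqrt s\,\|M\|_F$. Hence
$$\mathbb E\,|\mathcal L(g+u)-\mathcal L(g)|\le2\|Mu\|+u^TMu\le3\sqrt s\,\|M\|_F .$$

Every quadratic polynomial $P$ satisfies $\Pr[\,|P(g)|\le t(\mathbb EP^2)^{1/2}]\le C_0\sqrt t$, with $C_0$ absolute [19]. Since $\operatorname{Var}\mathcal L(g)=2\|M\|_F^2$, the value $\mathcal L(g)$ lies within $t\|M\|_F$ of the threshold with probability at most $C_0\sqrt t$. By Markov's inequality, the attack changes the decision with probability at most $C_0\sqrt t+3\sqrt s/t$. Take $t=s^{1/3}$. ∎

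*Proof of Theorem 1.* Take $r_e=1$. For every cycle detector and every $u$,
$$\|M\|_F^2\ge\sum_c\omega_c^2,\qquad \kappa\ge\frac{\|M\|_F\,\|Qu\|^2}{\sqrt d\;u^TMu}. \tag{A.1}$$

(a) The faces form the only MCB. Choose $u$ with $\zeta_c^Tu=1$ on each counterclockwise face. Then
$$u^TMu=\tfrac14\sum_c\omega_c\le\tfrac14\sqrt d\,\|M\|_F.$$
The concentric squares of sides $j=q,q-2,\dots$ are edge-disjoint. Each has length $4j$ and signed sum $j^2$. Hence $\|Qu\|^2\ge\sum_j j^3/4\ge q^4/32$, and (A.1) gives the claim.

(b) Take rings $\mathcal A_0,\dots,\mathcal A_N$ with buses $a_{i,j}$, $0\le j<9$, and rings $\mathcal B_0,\dots,\mathcal B_{N-1}$ with buses $b_{i,j}$, $0\le j<18$. Join $b_{i,j}$ to $a_{i,\,j\bmod 9}$ and to $a_{i+1,\lfloor j/2\rfloor}$. Join a hub to every bus of $\mathcal A_0$. The layers are, in order, the hub, $\mathcal A_0,\mathcal B_0,\mathcal A_1,\dots,\mathcal A_N$.

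Cycles of length at most four span the cycle space over any field. To see this, clear a circulation from the top layer down.

1. Each branch of $\mathcal A_{i+1}$ is cleared by a 4-cycle through $\mathcal B_i$.
2. The two remaining branches at each bus of $\mathcal A_{i+1}$ are cleared together by a triangle.
3. Each branch of $\mathcal B_i$ is cleared by a 4-cycle through $\mathcal A_i$. The one remaining branch at each bus of $\mathcal B_i$ then carries zero.

The final wheel is spanned by its triangles. By basis exchange, every MCB consists of cycles of length at most four.

Let $u$ equal $2^i$ on the forward branches of $\mathcal A_i$ and $\mathcal B_i$. Let it equal $2^i(j\bmod2)$ on the branch from $a_{i+1,\lfloor j/2\rfloor}$ to $b_{i,j}$, and zero elsewhere. On the layers of index at least $i$, the vector $u$ agrees modulo $9\cdot2^i$ with the increments of the potential that equals $2^{i'}j$ at $a_{i',j}$ and $b_{i',j}$.

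Consider a cycle of length at most four that avoids the hub and has lowest index $i$. It meets at most three consecutive layers, so $|u_e|\le2^{i+1}$ on it. Its signed sum is a multiple of $9\cdot2^i$ of size at most $8\cdot2^i$, and is therefore zero.

There are $18$ cycles of length at most four through the hub, and each has $(n_c^Tu)^2\le1$. Thus $u^TMu\le18\|M\|_F$. The ring $\mathcal A_N$ gives $\|Qu\|^2\ge9\cdot4^N$. Apply (A.1).

(c) Every simple cycle consists of two of the $d+1$ paths between the two high-degree buses. A basis is thus a tree whose nodes are these paths. In the orthonormal coordinates given by the paths, $M$ is a weighted Laplacian of this tree.

Removing a centroid leaves subtrees of sizes $s\le(d+1)/2$, which sum to $d$. Testing $M$ on the indicator of one subtree shows that the edge joining it to the centroid has Laplacian weight at least $\lambda_{\min}(M)s/2$. The diagonal entry at the centroid is therefore at least $\lambda_{\min}(M)d/2$, and so is $\|M\|_F$. ∎

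### B. An Exact Cycle Identity

Let $F$ be a subtree of a connected network, possibly a single bus. Define
$$J_F(y)=\min\{\|y-Hx\|^2:\ (Hx)_e=y_e\text{ for all }e\in F\}.$$
Let $T$ be a random spanning tree containing $F$, with probability proportional to $k^T=\prod_{e\in T}k_e$. For $e\notin T$, let $c_{e,T}$ be its fundamental cycle. The following is the identity mentioned in Section I, with $F$ held fixed.

**Lemma 1.** *There are $w_c\ge0$ with $J_F(y)=\sum_cw_c(v_c^Ty)^2$. If $w_c>0$, then $c\cap F$ is empty or a path. For every $e\notin F$ and every function $\varphi$ on cycles,*
$$\sum_{c\ni e}w_c\,\varphi(c)=k_e\,\mathbb E\big[\mathbf 1_{e\notin T}\,\varphi(c_{e,T})\big]. \tag{A.2}$$

*Proof.* Put $\tilde y_e=\sqrt{r_e}\,y_e$, and let $H_0$ be $H$ with one column deleted. The squared distance from $y$ to the range of $H_0$ is the Gram determinant of $[H_0\ y]$ divided by that of $H_0$. The Cauchy–Binet formula gives
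$$\min_x\sum_ek_e\big(\tilde y_e-(Bx)_e\big)^2=\frac{\sum_Uk^U\,(\zeta_{c(U)}^T\tilde y)^2}{\sum_Tk^T}.$$
Here $T$ ranges over spanning trees, $U$ ranges over connected spanning subgraphs with $n$ branches, and $c(U)$ is the unique cycle of $U$.

Multiply the conductances on $F$ by a factor tending to infinity, keeping $\tilde y$ fixed. The left side tends to $J_F(y)$. On the right, only those $T$ and $U$ that contain $F$ survive. This gives the identity with
$$w_c=\sum_{U\supseteq F,\ c(U)=c}k^U\Big/\sum_{T\supseteq F}k^T .$$

Any path in $U$ between two buses of $c(U)$ lies in $c(U)$, so $c(U)\cap F$ is connected. The bijection $U\mapsto U-e$ gives (A.2). ∎

### C. Proof of Proposition 2

All quantities in this section refer to $\mathcal G_0$. Put
$$\deg(s)=\sum_{e\ni s}k_e,\qquad \pi(s)=\frac{\deg(s)}{2k(\mathcal E_0)},\qquad \|\rho\|_k^2=\sum_ek_e\rho_e^2,\qquad \eta=\frac{\theta}{8\Delta^2}.$$
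For a rooted subtree $F$, let $F_s$ be the path from its root to the bus $s$.

*Step 1: a random tree.* We claim that there is a distribution on rooted subtrees $F$ with $\pi(\mathcal V(F))\ge\eta$ such that, for every $\rho\ge0$,
$$\mathbb E\sum_{s\in\mathcal V(F)}\deg(s)\,\rho(F_s)^2\le\frac\theta2\,\|\rho\|_k^2. \tag{A.3}$$

Fix $\ell\ge0$ with $\sum_ek_e\ell_e=k(\mathcal E_0)$, and give branch $e$ the length $1+\ell_e$. The lazy random walk $P$ with conductances $k$ satisfies the standard bound
$$\left|\frac{P^t(s,s')}{\pi(s')}-1\right|\le\frac{(1-\lambda/2)^t}{\min\pi}.$$
By (1), $\min\pi\ge1/(2W^2)$. Hence $P^{\Delta/4}(s,s')\ge\pi(s')/2$ for all $s,s'$.

Each step of the stationary lazy walk has expected length one. Two independent samples from $\pi$ are therefore at expected distance at most $\Delta/2$. By Markov's inequality, some bus $o$ has at least half of the mass of $\pi$ within distance $\Delta$.

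If a single bus has mass at least $\eta$, let $F$ be that bus. Otherwise, grow a shortest-path tree from $o$, adding buses in order of distance, until its mass first reaches $\eta$. Its mass is then below $2\eta$. In both cases $F$ has depth at most $\Delta$, and
$$\sum_{s\in\mathcal V(F)}\deg(s)\,\ell(F_s)\le4\eta\Delta\sum_ek_e\ell_e .$$

Both sides are linear in $\ell$, and there are finitely many rooted trees of depth at most $\Delta$ and mass at least $\eta$. By the minimax theorem, one distribution on these trees satisfies the inequality in expectation for all $\ell\ge0$. Take $\ell_e=\rho_e^2$. Since $\rho(F_s)^2\le\Delta\,\ell(F_s)$ and $4\eta\Delta^2=\theta/2$, we obtain (A.3).

*Step 2: spectral bounds.* Define $A$ by $y^TAy=\mathbb EJ_F(y)$. It is a cycle mixture by Lemma 1. Constraining a minimum can only increase it, so $A\succeq Q_0$.

Both forms are unchanged when a vector $Hx$ is added to $y$. For the upper bound we may therefore assume $y=Q_0y$, so that $\|y-Hx\|^2=\|y\|^2+\|Hx\|^2$. Let $x$ vanish at the root and outside $F$, and let it satisfy the constraints along $F$. Then $|x_s|\le\rho(F_s)$ for $\rho_e=\sqrt{r_e}\,|y_e|$, and $\|\rho\|_k=\|y\|$. By (A.3),
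$$\mathbb E\|Hx\|^2\le2\,\mathbb E\sum_s\deg(s)\,x_s^2\le\theta\|y\|^2 .$$
Thus $A\preceq(1+\theta)Q_0$.

*Step 3: cost outside the tree.* Fix $F$ and $\rho\ge0$, and let $w$ be given by Lemma 1. Let $h(s)$ be the expected $\rho$-length of the random walk from $s$ until it hits $\mathcal V(F)$. By Wilson's algorithm [12], the path in $T$ from $s$ to $\mathcal V(F)$ is distributed as the loop erasure of this walk. Its expected $\rho$-length is therefore at most $h(s)$.

For $e=ss'$, the set $c_{e,T}\setminus F$ lies in the union of $e$ and the two such paths from $s$ and $s'$. Put $b(s)=\sum_{e\ni s}k_e\rho_e$. By (A.2),
$$\sum_cw_c\,\rho(c\setminus F)^2=\sum_{e\notin F}\rho_e\sum_{c\ni e}w_c\,\rho(c\setminus F)\le\|\rho\|_k^2+b^Th .$$

Outside $\mathcal V(F)$ we have $L_Fh=b$, where $L_F$ is the Laplacian with the rows and columns of $\mathcal V(F)$ deleted. A vector $x$ that vanishes on a set of mass at least $\eta$ satisfies $\operatorname{Var}_\pi x\ge\eta\,\mathbb E_\pi x^2$. The gap assumption thus gives $L_F\succeq\lambda\eta\operatorname{diag}(\deg)$. By Cauchy–Schwarz,
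$$b^Th\le\frac1{\lambda\eta}\sum_s\frac{b(s)^2}{\deg(s)}\le\frac{2}{\lambda\eta}\|\rho\|_k^2 .$$

*Step 4: cost inside the tree.* If $c\cap F$ is a path with ends $s,s'$, then
$$\rho(c\cap F)^2\le2\rho(F_s)^2+2\rho(F_{s'})^2.$$
At each end, $c$ continues along a branch outside $F$. By (A.2), the cycles through such a branch $e$ have total weight at most $k_e$. Hence
$$\sum_cw_c\,\rho(c\cap F)^2\le2\sum_{s\in\mathcal V(F)}\deg(s)\,\rho(F_s)^2.$$

Combining Steps 3 and 4 with (A.3),
$$\mathbb E\sum_cw_c\,\rho(c)^2\le\Big(2+\frac4{\lambda\eta}+2\theta\Big)\|\rho\|_k^2\le\frac{64\Delta^2}{\lambda\theta}\|\rho\|_k^2 .$$
Take $\rho_e=1+r_e$. Then $\rho(c)^2\ge4r(c)|c|$ and $\|\rho\|_k^2\le2(r(\mathcal E_0)+k(\mathcal E_0))$, which proves the cost bound. ∎

### D. Proof of Proposition 3

The matrix $\Pi=Q-Q'$ is an orthogonal projector. Its $i$th column $\Pi_i$ is $\operatorname{diag}(r)^{1/2}$ times a circulation. Decompose this circulation into simple cycles, each oriented along the flow. With $\bar\Pi=|\Pi|$, this gives coefficients $\gamma_{ic}\ge0$ such that
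$$\Pi_i=\sum_c\gamma_{ic}v_c,\qquad \bar\Pi_i=\sum_c\gamma_{ic}|v_c| .$$
Every cycle with $\gamma_{ic}>0$ meets $S$. Indeed, it has $v_c^T\Pi_i>0$, whereas a cycle that avoids $S$ has $\Pi v_c=0$.

Define positive vectors
$$\psi^0_e=\frac{\delta(1+r_e)+\delta^{-1}\mathbf 1_{e\in S}}{\sqrt{r_e}},\qquad \psi=\sum_{j\ge0}\Big(\frac{\bar\Pi^2}{2\beta^2}\Big)^j\psi^0 .$$
By (1) and the assumption on $S$, we have $\|\psi^0\|\le3\delta\sqrt W$. By (2), the series converges, and
$$\psi\ge\psi^0,\qquad \|\psi\|\le6\delta\sqrt W,\qquad \bar\Pi^2\psi\le2\beta^2\psi ,$$
where the vector inequalities are entrywise. Put $\psi[c]=|v_c|^T\psi$, so that $\sum_c\gamma_{ic}\psi[c]=(\bar\Pi\psi)_i$. Let $A$ be the mixture with weights
$$w_c=\sum_i\gamma_{ic}\,\frac{(\bar\Pi\psi)_i}{\psi[c]} .$$

For the lower bound, Cauchy–Schwarz gives
$$y^T\Pi y=\sum_i\Big(\sum_c\gamma_{ic}\,v_c^Ty\Big)^2\le\sum_i(\bar\Pi\psi)_i\sum_c\gamma_{ic}\frac{(v_c^Ty)^2}{\psi[c]}=y^TAy .$$

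For the upper bound, Cauchy–Schwarz gives $(v_c^Ty)^2\le\psi[c]\sum_e|v_c(e)|\,y_e^2/\psi_e$. Therefore
$$y^TAy\le\sum_e(\bar\Pi^2\psi)_e\,\frac{y_e^2}{\psi_e}\le2\beta^2\|y\|^2 .$$
The range of $A$ lies in that of $Q$, so $A\preceq2\beta^2Q$.

Finally,
$$\sum_cw_c\,\psi[c]^2=\|\bar\Pi\psi\|^2\le36\beta^2\delta^2W .$$
Every cycle used meets $S$, so $\psi[c]\ge\delta(|c|+r(c))+\delta^{-1}$. This implies both $\psi[c]^2\ge4r(c)$ and $\psi[c]^2\ge4\delta^2r(c)|c|$. The first inequality bounds $\operatorname{tr}A=\sum_cw_cr(c)$, and the second bounds the cost. ∎

### E. Proof of Theorem 2

Set
$$\theta=\frac\xi4,\qquad\delta=\frac{\xi}{20\beta^2\sqrt\Gamma},\qquad\lambda=\frac{\delta^8}{8(1+2\log W)^2}.$$

*Step 1: decomposition.* The volume of a set of buses is the sum of their current weighted degrees. Suppose a component has at least one branch and gap below $\lambda$. Cheeger's inequality gives a set $Y$ with at most half of the component's volume and with boundary conductance at most $\sqrt{2\lambda}\operatorname{vol}(Y)$. Delete this boundary, and charge each bus of $Y$ the amount $\sqrt{2\lambda}$ times its original weighted degree. Repeat while possible.

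Each charge at least halves the volume of the bus's component. By (1), positive volumes lie between $2/W$ and $2W$, so each bus is charged at most $1+2\log W$ times. The deleted set $S$ therefore satisfies
$$k(S)\le\sqrt{2\lambda}\cdot2W(1+2\log W)=\delta^4W .$$

*Step 2: the mixture.* Let $A_1$ be the sum of the mixtures from Proposition 2 over the components of $\mathcal G-S$ that contain a branch. Then $Q'\preceq A_1\preceq(1+\theta)Q'$. Let $A_2$ be the mixture from Proposition 3, and put $M_0=A_1+A_2$. Then $M_0\succeq Q$ and $\|M_0\|=O(\beta^2)$.

Recall that $0\preceq A\preceq A'$ implies $\|A\|_F\le\|A'\|_F$. Hence
$$\|M_0-Q\|_F\le\theta\sqrt d+\sqrt{\|A_2\|\operatorname{tr}A_2}\le\theta\sqrt d+\sqrt{18}\,\beta^2\delta\sqrt W\le\frac\xi2\sqrt d .$$
The cost of $M_0$ is at most $64\Delta^2W/(\lambda\theta)+9\beta^2W$.

*Step 3: sampling.* Write $M_0=\sum_c\omega^0_c\,n_cn_c^T$, so that its cost is $\sum_c\omega_c^0|c|$. Put $\nu=\xi/12$ and $K=3\nu^{-2}\ln(8d)$. Keep each cycle independently with probability $q_c=\min(1,K\omega^0_c)$, and give it weight $\omega_c^0/q_c$. Call the resulting matrix $M_1$.

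We use the matrix Chernoff bound [16]. If independent positive semidefinite $d\times d$ matrices have norms at most $1/K$ and means summing to $I$, then their sum has all eigenvalues in $[1-\nu,1+\nu]$, except with probability at most $2d\,e^{-K\nu^2/3}$.

Conjugate the terms of $M_1$ by $M_0^{-1/2}$ on the range of $Q$. Since $M_0\succeq Q$, each random term has norm at most $1/K$. The terms with $q_c=1$ are deterministic and can be split into pieces of that size. Thus, with probability at least $3/4$,
$$(1-\nu)M_0\preceq M_1\preceq(1+\nu)M_0 .$$
By Markov's inequality, the length is at most $2K\operatorname{cost}(M_0)$ with probability at least $1/2$. Fix an outcome with both properties, and set $M=M_1/(1-\nu)$.

Then $M_0\preceq M\preceq(1+\xi/3)M_0$. Since $\|M_0\|_F\le\frac32\sqrt d$, we have $\|M-M_0\|_F\le\xi\sqrt d/2$. This proves the three matrix bounds. Substituting the parameters, and using $n\le W$, gives length
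$$O\big(W\,\Gamma^{12}\,\xi^{-27}\log^{57}W\big).$$
We have not optimized these exponents. ∎

### F. Detection Power

*Proof of Theorem 3.* Put $X=M-Q\succeq0$, $f=\|X\|_F\le\xi\sqrt d$ and $t=\sqrt{\xi d}$. Then $\mathcal L(y)=\|Qy\|^2+y^TXy$ and $X=QXQ$.

(i) Without an attack, $g^TXg$ has mean $\operatorname{tr}X$ and variance $2f^2$. It exceeds $\operatorname{tr}X+t$ with probability at most $2\xi$. Outside this event, an alarm requires $\|Qg\|^2\ge\tau-2t$.

For $d\ge2$, Stirling's inequality shows that the $\chi_d^2$ density is at most $1/\sqrt d$. The false-alarm probability is therefore at most $\alpha+2\sqrt\xi+2\xi\le\alpha+\varepsilon$.

(ii) Condition on $u_0$, and put $u'=u_0/(1+\vartheta)$. Then
$$y^TXy\ge Z:=(g+u')^TX(g+u').$$
With $\mu=u'^TXu'\ge0$, the variable $Z$ has mean $\operatorname{tr}X+\mu$ and variance $2f^2+4\|Xu'\|^2\le2f^2+4f\mu$. Chebyshev's inequality gives
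$$\Pr[Z\le\operatorname{tr}X-t]\le\frac{2f^2+4f\mu}{(t+\mu)^2}\le\frac{2f^2}{t^2}+\frac ft\le2\xi+\sqrt\xi\le\varepsilon .$$
Outside this event, $\|Qy\|^2\ge\tau$ implies $\mathcal L(y)\ge\tau'$.

(iii) We have $\mathcal L(y)\ge\|Qy\|^2$ and $\operatorname{tr}X\le\sqrt d\,f\le\xi d$. ∎

*Proof of Corollary 1.* At each level, the chi-square test maximizes the minimum power over $\{\|Qu\|^2\ge\varrho\}$ [20, Ch. 8]. Call this maximum $P^*(\alpha)$. Discarding each alarm of the level-$\alpha$ test with probability $\varepsilon/\alpha$ gives a test of level $\alpha-\varepsilon$. Hence $P^*(\alpha-\varepsilon)\ge P^*(\alpha)-\varepsilon/\alpha$. By Theorem 3(ii), the cycle detector loses at most a further $\varepsilon$. ∎

### G. Proof of Proposition 4

Join two buses by a path of $\ell$ branches with $r_e=1$, and by $d$ parallel branches with $r_e=d\ell$. Then $W^2=(1+d^2)(1+\ell^2)$, which gives the stated range for $W$.

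Orient the parallel branches alike, and let $u$ equal one on them and zero on the path. Minimizing over the angle difference $x$ between the two buses gives
$$\|Qu\|^2=\min_x\Big\{d\Big(1-\frac{x}{\sqrt{d\ell}}\Big)^2+\frac{x^2}{\ell}\Big\}=\frac d2 .$$

A cycle made of two parallel branches has $n_c^Tu=0$. Every other cycle contains the whole path and has $(n_c^Tu)^2\le1$. If the detector uses $j$ cycles of the second kind, then $u^TMu\le\sqrt j\,\|M\|_F$.

The inequalities (A.1) hold for arbitrary $r$, and they give $j\ge d/(4\kappa^2)$. The length is at least $j\ell\ge W/(8\kappa^2)$. ∎
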